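# MESH-INDEPENDENT CONVERGENCE OF THE GABAY–MERCIER ALGORITHM IN THE MAXIMUM NORM: REGULAR PLANAR PROBLEMS, AND A COUNTEREXAMPLE FOR SYSTEMS IN HIGHER DIMENSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the alternating direction method of multipliers for the Dirichlet problem

$$\operatorname*{Inf}_{v}\int_\Omega\{F(\nabla v)-b\cdot v\}\,dx .$$

Suppose that $\Omega$ is a smooth planar domain and that the solution is $C^2$ up to the boundary. Suppose also that $F$ is $C^3$, that $F''$ is positive definite with $F''$ or its inverse bounded, and that $F$ satisfies an angle condition at infinity. The minimal surface integrand is admissible. We prove that, from any $C^1$ starting values, the gradients and multipliers converge geometrically in the maximum norm. For linear finite elements on fine quasi-uniform triangulations, the constants are independent of the mesh.

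In every dimension $N\ge3$ we construct a vector-valued problem, with a smooth uniformly convex integrand, zero solution and smooth starting values, for which uniform convergence fails.

## 1. INTRODUCTION

Let $\Omega\subset\mathbb R^N$ be a bounded domain with boundary $\Gamma$, let $V=H^1_0(\Omega;\mathbb R^m)$, and let $F$ be a convex function on $E=\mathbb R^{m\times N}$. A large class of equilibrium problems has the form

$$(\mathcal P)\qquad \operatorname*{Inf}_{v\in g+V}\int_\Omega\{F(\nabla v)-b\cdot v\}\,dx .$$

Following Glowinski and Marrocco [2], Gabay and Mercier [1] treated $y=\nabla v$ as an independent unknown with a multiplier $\lambda$. Their algorithm, now called ADMM, has parameters $r>0$ and $0<\rho<2r$. Write $(\cdot,\cdot)$ and $\|\cdot\|$ for the scalar product and norm of $L^2$. Given $y^n,\lambda^n$, one determines $v^{n+1}\in g+V$, $y^{n+1}$ and $\lambda^{n+1}$ by

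$$r(\nabla v^{n+1},\nabla v)=(ry^n-\lambda^n,\nabla v)+(b,v)\quad\forall v\in V,\tag{1.1}$$

$$F'(y^{n+1})+ry^{n+1}=\lambda^n+r\nabla v^{n+1},\tag{1.2}$$

$$\lambda^{n+1}=\lambda^n+\rho(\nabla v^{n+1}-y^{n+1}).\tag{1.3}$$

The method was designed to separate the nonlinearity from the ill-conditioning of the differential operator. If it does so, the number of iterations should stay bounded as the mesh is refined. The minimal surface computations in [1, §6.2] test this, but the convergence theorem of [1] gives no rate.

Later theory gives the following.

- If $F''$ is bounded both above and away from zero, convergence is geometric in the energy norm (Lions and Mercier [3]; see also [4, 5]).
- For general convex problems the estimates are sublinear [6].
- In finite dimensions there are local geometric rates [7], but the neighbourhood where they hold depends on the discretization.

For minimal surfaces, no argument based on the energy norm alone can give a geometric rate: the rate is false for general starting values in $L^2$ (Section 6.1). One has to show that the iterates do not form tall, narrow spikes. This is a regularity problem for the algorithm, whose linear step is unbounded on $L^\infty$. We know of no earlier global convergence theorem in the maximum norm, even for uniformly convex $F$.

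We make the following assumptions.

**(H1)** $F\in C^3(E)$, and $F''(y)$ is positive definite for every $y$.

**(H2)** At least one of $F''$ and $(F'')^{-1}$ is bounded on $E$.

**(H3)** $|y|\,|F'(y)|\le C\,F'(y)\cdot y$ for large $|y|$.

**(H4)** $\Gamma$ is $C^\infty$, and there is $v^*\in C^2(\bar\Omega)$ with $-\operatorname{div}F'(\nabla v^*)=b$ and $v^*=g$ on $\Gamma$.

For $N=2$ we prove that the algorithm converges geometrically in the maximum norm from all $C^1$ starting values, however far from the solution (Theorem 3.1). We deduce the same estimate for linear finite elements on quasi-uniform triangulations, uniformly in the mesh size (Theorem 4.1). For $N\ge3$ and suitable $m$, both statements are false (Theorem 5.1).

The planar proof rests on a coincidence of exponents. The algorithm dissipates a tangential $H^1$ norm, so certain quantities are square summable in $H^1$, and thus are $o(n^{-1/2})$ for most $n$. In $n$ steps the algorithm creates only exponentially small scales. By the inequality of Brezis, Gallouët and Wainger [8, 9], passing from $H^1$ to $L^\infty$ then costs a factor $n^{1/2}$, which is just affordable.

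Section 2 derives the error equation. Section 3 proves convergence in the plane, and Section 4 treats finite elements. The counterexample is in Section 5, and applications are in Section 6.

## 2. CONVEXITY PROPERTIES AND THE ERROR EQUATION

Dividing $F,b,\lambda^n$ by $r$, we assume $r=1$ and put $\theta=\rho/r\in(0,2)$. Let $P$ be the orthogonal projection of $L^2(\Omega;E)$ onto $\nabla V$, and let $Q=I-P$. Set $y^*=\nabla v^*$, $\lambda^*=F'(y^*)$, and

$$\eta^n=y^n-y^*,\quad \mu^n=F'(y^n)-\lambda^*,\quad e^n=\eta^n+\mu^n,\quad \ell^n=\lambda^n-\lambda^*.$$

By (1.1), $\nabla(v^{n+1}-v^*)=P(\eta^n-\ell^n)$. Hence, for $n\ge0$,

$$e^{n+1}=P\eta^n+Q\ell^n,\qquad \nabla(v^{n+1}-v^*)=e^{n+1}-\ell^n,\qquad \ell^{n+1}=(1-\theta)\ell^n+\theta\mu^{n+1}.\tag{2.1}$$

Since $Q\ell^n=Q\ell^{n-1}-\theta Q\eta^n$, we obtain

$$e^{n+1}=e^n-P\mu^n-\theta Q\eta^n\qquad(n\ge1).\tag{2.2}$$

The next lemma is a form of the basic estimate of [1].

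**LEMMA 2.1.** *Let $P$ be any orthogonal projection in a Hilbert space, $Q=I-P$, and $[e]^2=\|Pe\|^2+\theta^{-1}\|Qe\|^2$. If $e=\eta+\mu$ and $e^+=e-P\mu-\theta Q\eta$, then*

$$[e^+]^2=[e]^2-2(\eta,\mu)-\|P\mu\|^2-(2-\theta)\|Q\eta\|^2.\tag{2.3}$$

*If moreover $\eta=\Lambda e+R$, with $\Lambda$ self-adjoint and $c\le\Lambda\le1-c$, $c\ge0$, then*

$$[e^+]\le\kappa[e]+C\|R\|,\tag{2.4}$$

*where $C=C(\theta)$, $\kappa=\kappa(c,\theta)\le1$, and $\kappa<1$ when $c>0$.*

*Proof.* Expand the square and use $(e,P\mu+Q\eta)=\|P\mu\|^2+\|Q\eta\|^2+(\eta,\mu)$. This gives (2.3). If $R=0$, then $(\eta,\mu)\ge c(1-c)\|e\|^2$, which gives (2.4). A nonzero $R$ adds $(P-\theta Q)R$ to $e^+$. ■

Let $J=(I+F')^{-1}$ and $z^*=y^*+\lambda^*$. The map $J$ is $C^2$ and $z^*$ is $C^1$. At each point, $e$ determines $\eta=J(z^*+e)-J(z^*)$ and $\mu=e-\eta$. Put

$$\Lambda=J'(z^*+e),\qquad\bar\Lambda=\int_0^1J'(z^*+te)\,dt .$$

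These symmetric matrices lie between $0$ and $1$, and between $c_M>0$ and $1-c_M$ where $|e|\le M$. As $\eta=\bar\Lambda e$, the quantities $|\eta|$, $|\mu|$, $|\eta-\mu|$ are at most $|e|$. For the derivative $\partial$ along a bounded vector field,

$$\partial\eta=\Lambda\partial e+w,\qquad\partial\mu=(I-\Lambda)\partial e-w,\qquad|w|\le C\min(1,|e|).\tag{2.5}$$

**LEMMA 2.2.** *Uniformly on $\bar\Omega$,*

$$\eta\cdot\mu\ge c\min(|e|^2,|e|),\qquad\text{and}\qquad|\eta||\mu|\le C\,\eta\cdot\mu\ \text{ if }|e|\ge1.\tag{2.6}$$

*If $F''$ is bounded, then also*

$$|e|\le C|\eta|,\qquad|\mu|^2\le C\,\eta\cdot\mu,\qquad|(I-\Lambda)\xi|^2\le C\,\xi\cdot\Lambda(I-\Lambda)\xi.\tag{2.7}$$

*If $(F'')^{-1}$ is bounded, (2.7) holds after exchanging $\eta$ with $\mu$ and $\Lambda$ with $I-\Lambda$.*

*Proof.* For $|e|\le1$, the first inequality follows from $\eta=\bar\Lambda e$. Let $|e|\ge1$. If $|\eta|\ge|e|/2$, monotonicity of $F'$ along the segment from $y^*$ to $y^*+\eta$ gives $\eta\cdot\mu\ge c|\eta|$. Otherwise $|\mu|\ge|e|/2$. Convexity gives $\mu\cdot\eta\ge\mu\cdot\xi-C|\xi|^2$ for $|\xi|\le1$, and we take for $\xi$ a small fixed multiple of $\mu/|\mu|$.

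For $|e|\ge1$, (H3) gives $|\eta||\mu|\le C\eta\cdot\mu+C|e|$, and the second inequality follows from the first. Finally, if $F''$ is bounded, then $\Lambda,\bar\Lambda\ge c>0$, which gives (2.7). The other case is symmetric. ■

## 3. CONVERGENCE OF THE ALGORITHM IN THE PLANE

In this section $N=2$, (H1)–(H4) hold, and $y^0,\lambda^0\in C^1(\bar\Omega)$. Constants may depend on all these data, but not on $n$. We write the proof for bounded $F''$. The two places where (2.7) is used are marked, together with the change needed in the other case.

### *Preliminaries*

By elliptic regularity, $P$ is bounded on $H^1$ and on $W^{1,4}$. So (2.2) and (2.5) give $\|e^n\|_{W^{1,4}}\le C^n$, and likewise for $\eta^n$ and $\mu^n$. On a bounded planar Lipschitz domain we have [8, 9]

$$\|f\|_\infty\le C|\log\delta|^{1/2}\|f\|_{H^1}+C\delta^{1/2}\|f\|_{W^{1,4}}\qquad(0<\delta\le\tfrac12).$$

(Extend $f$ and compare it with its mollification at scale $\delta$.) Taking $\delta$ exponentially small, we obtain

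$$\|f\|_{W^{1,4}}\le C^n\quad\Longrightarrow\quad\|f\|_\infty\le C'\big(\sqrt n\,\|f\|_{H^1}+2^{-n}\big).\tag{3.1}$$

Cover $\bar\Omega$ by finitely many closed patches $U_j$. Each is either a square inside $\Omega$, or a rectangle in the coordinates (arc length on $\Gamma$, distance to $\Gamma$). On $U_j$, let $\tau,\nu$ be the unit vectors along the first and second coordinate lines. Extend $\tau$ to a smooth field $X_j$ on $\bar\Omega$, tangent to $\Gamma$, and let $\partial_j$ be the derivative along $X_j$.

The operator

$$D_j=P\partial_jP+Q\partial_jQ$$

commutes with $P$, and *$\partial_j-D_j$ is bounded on $L^2$*. Indeed, if $u\in H^2\cap V$, then $\partial_ju\in V$ and $\partial_j\nabla u=\nabla\partial_ju-\nabla u\,\nabla X_j$. Thus $Q\partial_jP$ is bounded. So is $P\partial_jQ$, because the adjoint of $\partial_j$ is $-\partial_j-\operatorname{div}X_j$.

On one patch, let $\Pi\xi=(\xi\nu)\otimes\nu$ for $\xi\in E$, and define

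$$\mathcal G=(I-\Pi)P+\Pi Q,\qquad\mathcal L=I-\mathcal G=\Pi P+(I-\Pi)Q .$$

The rows of $Pf$ are curl-free and those of $Qf$ are divergence-free. Therefore $(\partial_\nu Pf)\tau=(\partial_\tau Pf)\nu$ and $(\partial_\nu Qf)\nu=-(\partial_\tau Qf)\tau$. It follows that

$$|\nabla\mathcal Gf|\le C\big(|\partial_jPf|+|\partial_jQf|+|Pf|+|Qf|\big)\quad\text{on }U_j,\tag{3.2}$$

$$\|\mathcal Gf\|_{H^1(U_j)}\le C(\|D_jf\|+\|f\|).\tag{3.3}$$

We split $e^n=a^n+\zeta^n$, with $a^n=\mathcal Ge^n$ and $\zeta^n=\mathcal Le^n$. Since $\mathcal LP=\Pi\mathcal L$, equation (2.2) gives

$$\zeta^n=\mathcal L\eta^n+\mathcal L\mu^n,\qquad\zeta^{n+1}=\zeta^n-\Pi\mathcal L\mu^n-\theta(I-\Pi)\mathcal L\eta^n.\tag{3.4}$$

Thus Lemma 2.1 applies to $\zeta^n$ *at each point*, with $\Pi$ in place of $P$. We denote the corresponding weighted norm on $E$ by $|\cdot|_*$.

### *Integral estimates*

Define

$$\varepsilon_n=[e^n],\qquad\Delta_n=(\eta^n,\mu^n),\qquad T_n^2=\varepsilon_n^2+\sum_j[D_je^n]^2,$$

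$$d_n=\sum_j\Big\{\big(\partial_je^n,\Lambda(I-\Lambda)\partial_je^n\big)+\|PD_j\mu^n\|^2+\|QD_j\eta^n\|^2\Big\}.$$

**PROPOSITION 3.1.** *$\sum_n(\varepsilon_n^2+d_n)<\infty$.*

*Proof.* By (2.3), $\varepsilon_{n+1}^2\le\varepsilon_n^2-2\Delta_n$. Hence $\sum\Delta_n<\infty$, and $\sum_{k\le n}\sqrt{\Delta_k}=o(\sqrt n)$.

*Tangential derivatives.* Drop the index $n$, and let $I_j=(\partial_je,\Lambda(I-\Lambda)\partial_je)$. By (2.5) and (2.6), $\|w\|^2\le C\Delta\le C\varepsilon^2$, so

$$(\partial_j\eta,\partial_j\mu)\ge I_j-CT\sqrt\Delta-C\varepsilon^2 .$$

Replacing $\partial_j$ by $D_j$ changes the left side by at most

$$C\big(\|\eta\|\|\partial_j\mu\|+\|\mu\|\|\partial_j\eta\|+\varepsilon^2\big).$$

By (2.7), $\|\partial_j\mu\|^2\le C(I_j+\varepsilon^2)$ and $\|\mu\|^2\le C\Delta$. (If $(F'')^{-1}$ is bounded, these bounds hold for $\eta$ instead.) In either case

$$(D_j\eta,D_j\mu)\ge\tfrac12I_j-CT\sqrt\Delta-C\varepsilon^2 .$$

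Apply $D_j$ to (2.2) and use (2.3):

$$T_{n+1}^2+c\,d_n\le T_n^2+CT_n\sqrt{\Delta_n}+C\varepsilon_n^2.\tag{3.5}$$

Summation gives

$$\max_{k\le n}T_k\le C\Big(1+\sum_{k\le n}\sqrt{\Delta_k}+\Big(\sum_{k\le n}\varepsilon_k^2\Big)^{1/2}\Big).\tag{3.6}$$

*Normal derivatives.* Let $\partial'$ differentiate along $\nu$ the components of a field in the frame $(\tau,\nu)$. It commutes with $\Pi$. By (2.5) and (3.3),

$$\partial'\mathcal L\eta^n=\Lambda\partial'\zeta^n+R,\qquad\|R\|_{L^2(U_j)}\le CT_n .$$

Let $H_n$ be the sum over the patches of the $L^2$ norms of $|\partial'\zeta^n|_*$. Differentiating (3.4) and applying (2.4), we find

$$H_{n+1}\le\kappa H_n+CT_n,\qquad\|e^n\|_{H^1}\le C(H_n+T_n).\tag{3.7}$$

Here $\kappa=1$ is always allowed, and $\kappa=\kappa(M)<1$ is allowed when $\|e^n\|_\infty\le M$.

*Decay.* On a square, Ladyzhenskaya's inequality has the form

$$\|f\|_{L^4}^4\le C\|f\|^2(\|f\|+\|f_{x_1}\|)(\|f\|+\|f_{x_2}\|).$$

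Applied on the patches, it gives $\|e^n\|_{L^4}^4\le C\varepsilon_n^2T_n(H_n+T_n)$. Put $M_n=1+C_1(T_n(H_n+T_n))^{1/2}$ with $C_1$ large. At least half of $\|e^n\|^2$ then comes from the set $\{|e^n|\le M_n\}$. By (2.6), $\Delta_n\ge c\varepsilon_n^2/M_n$, so

$$\varepsilon_{n+1}^2\le(1-c/M_n)\,\varepsilon_n^2.\tag{3.8}$$

From (3.6) and (3.7) we get $T_n=O(n^{1/2})$, $H_n=O(n^{3/2})$ and $M_n=O(n)$. Hence $\varepsilon_n\to0$ by (3.8). The same estimates now give $T_n=o(n^{1/2})$ and $M_n=o(n)$. By (3.8), $\varepsilon_n$ decays faster than every power of $n$. So $T_n$ is bounded by (3.6), and summing (3.5) completes the proof. ■

### *Pointwise estimates*

**PROPOSITION 3.2.** *There is $M$ such that, for every $\delta>0$, some $n$ satisfies*

$$\|e^n\|_\infty\le M,\qquad\sqrt n\,(T_n+2^{-n})\le\delta .$$

*Proof.* Put $\omega_n^2=d_n+\varepsilon_n^2+4^{-n}$ and $\beta_n=\sqrt n\,\omega_n$. Since $\sum\omega_n^2<\infty$,

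$$\sum_{k\le n}\beta_k=o(n).\tag{3.9}$$

Fix a patch and let $s^n=\mathcal G\mu^n$. By (2.7), $\|D_j\mu^n\|\le C\omega_n$. (If $(F'')^{-1}$ is bounded, take $s^n=\mathcal G\eta^n$, and exchange $\eta$ and $\mu$ up to (3.11).) By (2.2), also $\|D_j(e^{n+1}-e^n)\|\le C\omega_n$. So (3.3) and (3.1) give

$$|s^n|+|a^{n+1}-a^n|\le C\beta_n\quad\text{on }U_j.\tag{3.10}$$

We first show that $\zeta^n$ is controlled by $a^n$ for most $n$. At a fixed point, dropping the index $n$,

$$\mathcal L\eta\cdot\mathcal L\mu=(\eta-a+s)\cdot(\mu-s)\ge\eta\cdot\mu-|a||\mu|-|s|(|e|+|a|)-|s|^2 .$$

Suppose that $|\zeta|_*\ge K(1+|a|)$, with $K$ a large constant. Then $|e|\ge1$, and $|e|$ is comparable to $|\zeta|_*$. By (2.7) and (2.6),

$$|a||\mu|\le CK^{-1}|\eta||\mu|\le\tfrac12\,\eta\cdot\mu,\qquad\eta\cdot\mu\ge c|\zeta|_* .$$

The pointwise identity (2.3) therefore gives

$$|\zeta^{n+1}|_*^2\le|\zeta|_*^2-c|\zeta|_*+C|s||\zeta|_*+2|s|^2,$$

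whence $|\zeta^{n+1}|_*\le|\zeta|_*-c'+C'|s|$. If instead $|\zeta|_*<K(1+|a|)$, then (3.4) gives $|\zeta^{n+1}|_*\le C(1+|a|+|s|)$. So, for a suitable $K'$, in both cases

$$|\zeta^{n+1}|_*\le\max\{|\zeta^n|_*,\,K'(1+|a^n|)\}-c+C|s^n|.\tag{3.11}$$

Let $Z_n$ be the maximum, over all patches and points, of $(|\zeta^n|_*-K'(1+|a^n|))_+$. By (3.10) and (3.11),

$$Z_{n+1}\le(Z_n-c+C\beta_n)_+ .$$

The number of $k\le n$ with $Z_{k+1}>0$ is therefore at most $c^{-1}(Z_1+C\sum_{k\le n}\beta_k)=o(n)$. Using (3.9) again, we can choose $n$ with $Z_n=0$ and $\beta_n$ as small as we wish.

For this $n$, we have $|e^n|\le M$ wherever $|a^n|\le1$, with $M$ depending only on $K'$ and $\theta$. On that set $\Lambda(I-\Lambda)\ge c$. We also have

$$Pe=\eta+P\mu-Q\eta,\qquad Qe=\mu-P\mu+Q\eta .$$

Inserting these identities in (3.2) and using (2.5), we obtain

$$\int_{U_j\cap\{|a^n|\le1\}}|\nabla a^n|^2\,dx\le C\omega_n^2 .$$

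Thus $f=\min(|a^n|,1)$ has $\|f\|_{H^1(U_j)}\le C\omega_n$. By (3.1), $\|f\|_\infty\le C\beta_n<1$ if $\beta_n$ is small. Hence $|a^n|<1$ on every patch, and $|e^n|\le M$ on $\bar\Omega$. Now $\Lambda(I-\Lambda)\ge c$ everywhere, so $T_n\le C\omega_n$ and $\sqrt n(T_n+2^{-n})\le C\beta_n$. ■

**THEOREM 3.1.** *Let $N=2$, assume (H1)–(H4), and let $0<\rho<2r$ and $y^0,\lambda^0\in C^1(\bar\Omega)$. There are $C$ and $\kappa<1$ such that, for $n\ge1$,*

$$\|\nabla v^n-\nabla v^*\|_\infty+\|y^n-y^*\|_\infty+\|\lambda^n-\lambda^*\|_\infty\le C\kappa^n .$$

*The same estimate holds with $H^1$ norms in place of maximum norms.*

*Proof.* Take $n$ as in the proof of Proposition 3.2, so that $|\zeta^n|\le M+1$. Let $C_\theta=\max(\theta,1/\theta)$ and $M'=C_\theta(M+1)+1$. Below, $C$ and $\kappa_0<\kappa_1<\kappa_2<\kappa_3<1$ depend on $M'$, but not on $\delta,n,l$. We take $\kappa_0\ge\frac12$.

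Suppose that $\|e^k\|_\infty\le M'$ for $n\le k<l$. By (2.5), $\|D_j\eta^k-\Lambda D_je^k\|\le C\varepsilon_k$. So for these $k$, (2.4) gives

$$\varepsilon_{k+1}\le\kappa_0\varepsilon_k,\qquad[D_je^{k+1}]\le\kappa_0[D_je^k]+C\varepsilon_k .$$

Hence $T_k\le C\kappa_1^{k-n}T_n$ for $n\le k\le l$. By (3.3) and (3.1),

$$|a^k|+|\mathcal G\eta^k|\le C(\sqrt k\,T_k+2^{-k})\le C\delta\kappa_2^{k-n}.$$

Since $\mathcal L\eta^k=\bar\Lambda\zeta^k+\bar\Lambda a^k-\mathcal G\eta^k$, the pointwise form of (2.4) gives

$$|\zeta^{k+1}|_*\le\kappa_0|\zeta^k|_*+C\delta\kappa_2^{k-n}\qquad(n\le k<l).$$

Consequently

$$\|e^l\|_\infty\le\big(C_\theta(M+1)+C\delta\big)\kappa_3^{\,l-n}.$$

Choose $\delta$ with $C\delta\le1$. Then $\|e^l\|_\infty\le M'$, and by induction these estimates hold for all $l>n$. Thus $\|e^l\|_\infty$ and $T_l$ decay geometrically. By (3.7), so does $\|e^l\|_{H^1}$. The assertions follow from (2.5) and the last two identities in (2.1). ■

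*Remark.* For $\rho=r$ one can take any $\kappa>(1+k_*)/2$, where

$$k_*=\max_{\bar\Omega}\big\|(F''(y^*)-rI)(F''(y^*)+rI)^{-1}\big\|_{\rm op}.$$

Indeed, the linear map in (2.4) is then $\frac12I+\frac12(P-Q)(2\Lambda-I)$. Since $\Lambda$ and $\bar\Lambda$ tend uniformly to $J'(z^*)$, the last proof can be repeated for large $n$ with $\kappa_0$ close to $(1+k_*)/2$.

## 4. THE FINITE ELEMENT ALGORITHM

Let $\mathcal T_h$ be shape-regular, quasi-uniform triangulations of polygons $\Omega_h$ whose boundary nodes lie on $\Gamma$. We assume that they fit $\Omega$ in the usual sense [10]: there are bi-Lipschitz maps $\Phi_h:\bar\Omega_h\to\bar\Omega$, fixing the nodes, with

$$|\Phi_h-\mathrm{id}|\le Ch^2,\qquad|\nabla\Phi_h-I|\le Ch .$$

Let $V_h\subset H_0^1(\Omega_h;\mathbb R^m)$ be the continuous piecewise linear functions, and $I_h$ the nodal interpolation. Problem $(\mathcal P_h)$ is $(\mathcal P)$ on $I_hg+V_h$, with load $b\circ\Phi_h$. In the discrete algorithm, $y_h^n$ and $\lambda_h^n$ are constant on each triangle. Let $R_hf$ be the trianglewise mean of $f\circ\Phi_h$. We start from $R_hy^0$ and $R_h\lambda^0$.

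**THEOREM 4.1.** *Under the hypotheses of Theorem 3.1, there are $h_0>0$, $C$ and $\kappa<1$ with the following property. For $h\le h_0$, problem $(\mathcal P_h)$ has a unique solution $v_h^*$, and for all $n\ge1$,*

$$\|\nabla v_h^n-\nabla v_h^*\|_\infty+\|y_h^n-\nabla v_h^*\|_\infty+\|\lambda_h^n-F'(\nabla v_h^*)\|_\infty\le C\kappa^n .$$

*Proof.* *The discrete solution.* This step is classical; compare Johnson and Thomée [11]. The field $\bar y=\nabla I_hv^*$ satisfies $|\bar y-y^*\circ\Phi_h|\le Ch$. A change of variables in the Euler equation gives

$$|(F'(\bar y),\nabla v)-(b\circ\Phi_h,v)|\le Ch\|\nabla v\|_{L^1}\qquad(v\in V_h).$$

For small $h$, the energy of $I_hv^*+v$ minus that of $I_hv^*$ is therefore at least

$$c\int_{\Omega_h}\min(|\nabla v|^2,|\nabla v|)\,dx-Ch^2 .$$

So a minimizer exists, it is unique by strict convexity, and the integral is $O(h^2)$ there. Each triangle has area at least $ch^2$. Hence $z_h^*=\nabla v_h^*+F'(\nabla v_h^*)$ satisfies

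$$\|z_h^*\|_\infty\le C,\qquad\|z_h^*-z^*\circ\Phi_h\|\le Ch.\tag{4.1}$$

*Consistency.* Let $P_h$ be the orthogonal projection onto $\nabla V_h$, and $Q_h=I-P_h$. For $f\in H^1$, write $Pf=\nabla u$ with $u\in H^2\cap V$. Interpolation of an $H^2$ extension of $u$ gives $\|R_h\nabla u-\nabla I_hu\|\le Ch\|f\|_{H^1}$. A change of variables gives $|(R_hQf,\nabla v)|\le Ch\|f\|\|\nabla v\|$ for $v\in V_h$. Thus

$$\|P_hR_hf-R_hPf\|\le Ch\|f\|_{H^1}.\tag{4.2}$$

The discrete errors obey $e_h^{n+1}=S_he_h^n$, where $S_h$ is the map (2.2) with $P_h$ and with $\eta_h(e)=J(z_h^*+e)-J(z_h^*)$. By Lemma 2.1, $S_h$ is nonexpansive for $[\cdot]$. On each set $\{\|e\|_\infty\le M\}$ it is a contraction, with a factor independent of $h$.

The $e^n$ are uniformly bounded and $J$ is $C^2$, so

$$|\eta_h(R_he^n)-\eta^n\circ\Phi_h|\le|R_he^n-e^n\circ\Phi_h|+C\|e^n\|_\infty|z_h^*-z^*\circ\Phi_h| .$$

Combine this with (4.1), (4.2), Poincaré's inequality on the triangles and Theorem 3.1. We get

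$$[S_hR_he^n-R_he^{n+1}]\le Ch\big(\|e^n\|_{H^1}+\|e^n\|_\infty\big)\le Ch\kappa^n.\tag{4.3}$$

Likewise $[e_h^1-R_he^1]\le Ch$, by (2.1), (4.1) and (4.2).

*Stability.* Nonexpansiveness and (4.3) give $[e_h^n-R_he^n]\le Ch$ for all $n$. Piecewise constant fields satisfy $\|f\|_\infty\le Ch^{-1}\|f\|$, so $e_h^n$ is bounded uniformly in $n$ and $h$. We may therefore use the contraction property, and obtain

$$[e_h^n-R_he^n]\le Ch\kappa_1^n$$

with $\kappa_1<1$ independent of $h$. The inverse inequality now gives $\|e_h^n\|_\infty\le C\kappa_1^n+\|e^n\|_\infty$. The discrete form of (2.1) completes the proof. ■

## 5. A COUNTEREXAMPLE IN HIGHER DIMENSIONS

**THEOREM 5.1.** *Let $\Omega\subset\mathbb R^N$ be a bounded domain, $N\ge3$, and let $0<\rho<2r$, $b=0$, $g=0$. There are an integer $m$, a function $F\in C^\infty(E)$ with $F'(0)=0$ and $0<c\le F''\le C$, and $y^0,\lambda^0\in C^\infty(\bar\Omega)$, such that*

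$$\inf_{n\ge1}\|y^n\|_\infty>0,\qquad\limsup_{n\to\infty}\|\nabla v^n\|_\infty>0 .$$

Here $v^*=0$, and the iterates converge to it geometrically in the energy norm, by Lemma 2.1. They will form a spike of fixed height and shrinking width. As in the singular minimizers of Šverák and Yan [12], we choose the fields first and the integrand afterwards.

### *Reduction to a convexity inequality*

Let $\eta,\mu:\mathbb R^N\to E$ be smooth fields with $\mu\cdot d\eta=df$, where $\eta,\mu,f$ tend to zero at infinity. On the compact space $(\mathbb R^N\cup\{\infty\})^2$ put

$$B(x,x')=f(x')-f(x)-\mu(x)\cdot(\eta(x')-\eta(x)).$$

Then $B(x,x+\xi)=\frac12\partial_\xi\eta\cdot\partial_\xi\mu+o(|\xi|^2)$. We call the pair *convex* if $B>0$ off the diagonal and this quadratic form is positive definite at each $x\in\mathbb R^N$. The next lemma is a standard kind of convex extension; compare [12, 13].

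**LEMMA 5.1.** *Let $(\eta,\mu)$ be convex, with $\mu=k\eta$ for $|x|\ge R_0$ and some $k>0$. Then $\mu=F'(\eta)$ for some $F\in C^\infty(E)$ with $F'(0)=0$ and $0<c\le F''\le C$.*

*Proof.* Since $B(x,x')+B(x',x)=(\mu(x')-\mu(x))\cdot(\eta(x')-\eta(x))$, the map $\eta$ is injective on $\mathbb R^N\cup\{\infty\}$. It is also an immersion. So $\Sigma=\eta(\mathbb R^N)$ is an embedded submanifold, and $S=\Sigma\cup\{0\}$ is compact.

For $y$ in a tubular neighbourhood of $\Sigma$, let $\eta(x)$ be the nearest point of $\Sigma$, and put

$$\phi(y)=f(x)-\tfrac k2|\eta(x)|^2+(\mu(x)-k\eta(x))\cdot(y-\eta(x)).$$

This function vanishes when $|x|\ge R_0$. Let $\chi_1\ge0$ be a cutoff supported in that neighbourhood and equal to $1$ near $\eta(\{|x|\le R_0\})$. Set

$$G(y)=\tfrac k2|y|^2+\chi_1(y)\big(\phi(y)+A\operatorname{dist}(y,\Sigma)^2\big).$$

Then $G(\eta)=f$ and $G'(\eta)=\mu$. The form $G''$ is positive on the tangent spaces of $\Sigma$. For large $A$ it is therefore positive definite at every point of $S$. Together with $B>0$, this gives $c>0$ and a compact neighbourhood $S'$ of $S$ such that

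$$G(y')\ge G(y)+G'(y)\cdot(y'-y)+c|y'-y|^2\qquad(y,y'\in S').$$

For $y'\in E$, let $G_1(y')$ be the maximum of the right side over $y\in S'$. Then $G_1=G$ on $S'$, and $G_1-c|\cdot|^2$ is convex and globally Lipschitz. Each mollification $G_\delta$ of $G_1$ has a bounded Hessian, at least $2c$. Take a cutoff $\chi_2$ supported in the interior of $S'$ and equal to $1$ near $S$. As $G_\delta\to G$ in $C^2$ on its support, $F=G_\delta+\chi_2(G-G_\delta)$ works for small $\delta$. ■

The function $B$ depends only on the kernel $K(x,x')=\mu(x)\cdot\eta(x')$. If $K$ is symmetric, then $f(x)=\frac12K(x,x)$, and $B$ equals

$$B[K]=\tfrac12K(x,x)+\tfrac12K(x',x')-K(x,x').$$

Kernels add when the rows of two pairs are stacked. We use the notation

$$\langle x\rangle=(1+|x|^2)^{1/2},\quad\sigma=\min(\langle x\rangle,\langle x'\rangle),\quad\varrho=\frac{|x-x'|^2}{\langle x\rangle^2+\langle x'\rangle^2},\quad\beta=\tfrac18 .$$

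### *A kernel pairing gradients with divergence-free fields*

For a symmetric function $\psi(x,x')$, define the symmetric kernel

$$\mathcal K\psi=\sum_{i,j}\partial_{x_i'}\partial_{x_j}\big[(x_i'x_j-x_ix_j')\psi\big].$$

**LEMMA 5.2.** *Let $N\ge3$, $s=|x+x'|^2/4$, $t=|x-x'|^2$ and $w=1+s+2t$. Then $B[\mathcal K(w^{-\beta})]\ge c\,\sigma^{-2\beta}\varrho$.*

*Proof.* For $\psi=\psi(s,t)$, a computation in the variables $(x+x')/2$ and $x'-x$ gives

$$\mathcal K\psi=(N-1)(N\psi+2s\psi_s+2t\psi_t)+4|x\wedge x'|^2\psi_{st}.$$

So our kernel is

$$K=(N-1)\big[(N-2\beta)w^{-\beta}+2\beta w^{-\beta-1}\big]+9\beta|x\wedge x'|^2w^{-\beta-2}.$$

The mean of $w(x,x)$ and $w(x',x')$ is $\bar w=w-7t/4$. Put

$$\gamma=\bar w^{-\beta}-w^{-\beta}\ge\tfrac74\beta\,t\,w^{-\beta-1}.$$

Since $|x\wedge x'|^2\le st\le wt$, the last term of $K$ is at most $\frac{36}7\gamma$. It vanishes on the diagonal. By convexity of negative powers,

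$$B[K]\ge\big((N-1)(N-\tfrac14)-\tfrac{36}7\big)\gamma\ge\tfrac5{14}\gamma .$$

This is where $N\ge3$ is used. As $w$ is comparable to $\langle x\rangle^2+\langle x'\rangle^2$, the claim follows whenever $\max(\langle x\rangle,\langle x'\rangle)/\sigma$ is bounded by a fixed constant. When that ratio is large, one of the diagonal terms of $B[K]$ is at least $c\sigma^{-2\beta}$, and it dominates $K(x,x')\le Cw^{-\beta}$. ■

### *Proof of Theorem 5.1*

Again we normalize $r=1$.

*Step 1: truncation.* Let $\chi$ be a smooth radial cutoff, equal to $1$ for $|x|\le1$ and to $0$ for $|x|\ge2$. For $R\ge1$ put

$$K_R=\mathcal K\big(w^{-\beta}\chi(x/R)\chi(x'/R)\big).$$

The kernel $K-K_R$ vanishes when $|x|,|x'|<R$. Its derivatives of order $j$ are $O((\langle x\rangle+\langle x'\rangle)^{-2\beta-j})$, uniformly in $R$. Using $j=2$ when $\varrho$ is small, and $j=0$ otherwise, we obtain

$$B[K_R]\ge\big(c\sigma^{-2\beta}-C\max(R,\sigma)^{-2\beta}\big)\varrho.\tag{5.1}$$

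*Step 2: a slowly decaying tail.* Let $h(x)=\varphi(|x|)x$ be smooth and equal to $x|x|^{-1-\beta/2}$ for $|x|\ge1$. Let $q_1$ have the rows $h_i\mathbf e_j-h_j\mathbf e_i$, $i<j$. They are divergence-free.

For the pair $(\eta,\mu)=(-x\cdot\nabla q_1,\,q_1)$, the form $\mu\cdot d\eta$ is invariant under $O(N)$, hence exact. Let $B_1$ be the associated function. When $\sigma\ge2$, homogeneity gives

$$B_1=\tfrac\beta4|q_1(x)-q_1(x')|^2\ge c\,\sigma^{-\beta}\varrho .$$

When $\sigma<2$, we have $B_1\ge-C\varrho$. Note that $\max(R,\sigma)^{-2\beta}\le R^{-\beta}\sigma^{-\beta}$. Choosing first $\epsilon$ small and then $R$ large, we deduce from (5.1) that

$$B[K_R]+\epsilon B_1\ge c'\sigma^{-\beta}\varrho.\tag{5.2}$$

We shall perturb this function twice. Each time, it remains a positive multiple of $|q_1(x)-q_1(x')|^2$ for $|x|,|x'|\ge2R$, and it still vanishes to second order on the diagonal. The perturbation is small uniformly, and small in $C^2$ on bounded sets. By compactness, positivity off the diagonal and definiteness on the diagonal are preserved.

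*Step 3: finitely many components.* In $K_R$, replace $w^{-\beta}$ by a polynomial $\pi(w)$ that is close to it in $C^4$ on the support of the cutoffs. Call the new kernel $K_0$. Expand

$$(x_i'x_j-x_ix_j')\pi(w)=\sum_\alpha A^\alpha_{ij}(x)\,p_\alpha(x'),$$

where $(p_\alpha)$ is a basis of the polynomials up to a sufficient degree, orthonormal in $L^2$ of the unit ball. Put

$$u^\alpha=\chi(\cdot/R)\,p_\alpha,\qquad(q_0)^\alpha_i=\sum_j\partial_{x_j}\big(\chi(\cdot/R)A_{ij}^\alpha\big).$$

Then $K_0(x,x')=q_0(x)\cdot\nabla u(x')$. The rows of $q_0$ are divergence-free, because $A^\alpha$ is antisymmetric. Under $O(N)$, the fields $q_0$ and $\nabla u$ transform by the same orthogonal representation.

*Step 4: the profile.* For $L>1$, write $f^L(x)=f(Lx)$. Stack rows to define

$$p=(\nabla u,\,0),\qquad q=\Big(q_0,\ \big(\tfrac{\epsilon\theta}{L-1}\big)^{1/2}q_1\Big),$$

$$\eta=p^L+\theta^{-1}(q-q^L),\qquad\mu=p+q-\eta.\tag{5.3}$$

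The form $\mu\cdot d\eta$ is $O(N)$-invariant, hence exact. As $L\downarrow1$,

$$\mu(x)\cdot\eta(x')\longrightarrow K_0(x,x')-\epsilon\,q_1(x)\cdot(x'\cdot\nabla q_1)(x'),$$

uniformly, and with all derivatives on bounded sets. For $|x|\ge2R$ and $L$ near $1$, both $\eta$ and $\mu$ are constant positive multiples of $(0,q_1)$. By (5.2) and the stability noted after it, the pair (5.3) is convex for some $L>1$. Lemma 5.1 gives $F$ with $\mu=F'(\eta)$.

*Step 5: the iterates.* After a translation and a dilation, we may assume that $\{|x|\le2R\}\subset\Omega$. Start from $y^0=p$ and $\lambda^0=q$. By (2.1), $e^1=p+q$, so $\eta^1=\eta$ and $\mu^1=\mu$. Now $P\eta=p^L$ and $Q\eta=(q-q^L)/\theta$, so (2.2) gives $e^2=p^L+q^L$. By induction,

$$e^n(x)=(p+q)(L^{n-1}x),\qquad y^n(x)=\eta(L^{n-1}x).$$

Hence $\inf_n\|y^n\|_\infty>0$. Finally, applying $P$ to (2.1) yields

$$\nabla v^{n+1}-(1-\theta)\nabla v^n=(1+\theta)\,p(L^nx)-p(L^{n-1}x).$$

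The maximum norm of the right side is at least $\theta\|p\|_\infty>0$. ■

*Remark.* The analogue of Theorem 4.1 also fails for this problem. The discrete solution is zero. For linear elements the projections $P_h$ converge strongly to $P$, so $y_h^n\to y^n$ in $L^2$ for each fixed $n$. Thus $\liminf_{h\to0}\|y_h^n\|_\infty\ge c>0$ for all $n$. The number of iterations needed to reach a small maximum-norm tolerance tends to infinity as $h\to0$.

## 6. APPLICATIONS

### 6.1. *Minimal surfaces*

Take $N=2$, $m=1$, $b=0$ and $F(y)=(1+|y|^2)^{1/2}$. Then (H1)–(H3) hold. If $\Omega$ is smooth and convex and $g$ is smooth, (H4) holds by the theorem of Jenkins and Serrin [14]. It also holds for the catenoid over the annulus $1<|x|<4$ used in [1], provided that the height is less than $\operatorname{arccosh}4$.

In these cases Theorems 3.1 and 4.1 apply, in particular to the start $y^0=\lambda^0=0$. Let $W=\max(1+|\nabla v^*|^2)^{1/2}$. For the continuous algorithm, the choice $\rho=r=W^{-3/2}$ gives every factor $\kappa>(1+W^{-3/2})^{-1}$.

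Some regularity of the starting values is necessary, even for a geometric rate in energy. On the unit disk take $g=0$, $\rho=r=1$, $\lambda^0=0$ and $y^0=x|x|^{-3/2}\in L^2$. All the fields are radial, hence lie in $\nabla V$. So $e^{n+1}=e^n-\mu^n$ with $|\mu^n|<1$. This gives $|y^n|\ge|x|^{-1/2}-n$, and $\|y^n\|\ge c/n$.

### 6.2. *Nonlinear Dirichlet problems*

The integrands $(\delta^2+|y|^2)^{p/2}$, with $\delta>0$ and $1\le p<\infty$, satisfy (H1)–(H3). Here $F''$ is bounded for $p\le2$, and its inverse is bounded for $p\ge2$. The hypotheses also hold for every $C^3$ integrand with $0<c\le F''\le C$. Under (H4), Theorems 3.1 and 4.1 apply to all these planar problems, scalar or vector-valued.

## CONCLUSION

For planar problems satisfying (H1)–(H4), the decoupling sought in [1] holds in a strong form. From $C^1$ starting values, and on fine quasi-uniform meshes, $O(\log(1/\epsilon))$ solutions of one fixed linear system give the discrete gradient to accuracy $\epsilon$ on every triangle, uniformly in the mesh size. For systems, the restriction on the dimension cannot be removed.

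We have not settled the scalar case for $N\ge3$. Nor do the results cover graded meshes, degenerate integrands such as $|y|^p$, or the Bingham and plasticity problems of [1].
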